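# Shallow lattice Born machines with any readout noise are classical at every fixed correlation order

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow quantum circuit Born machines avoid barren plateaus under low-body losses, and they can remain hard to sample in the presence of noise. We prove that on a lattice, with any readout noise, losses of fixed correlation order cannot register this hardness. Fix the lattice dimension, the depth, a readout noise rate $\eta>0$ and an order $k$. Then every Born machine has a *classical twin*: a local, linear-time sampler with exactly the same marginals on every set of $k$ bits, however far apart. The gates are arbitrary and there is no noise threshold. Letting $k$ grow slowly gives a near-linear-time sampler whose Maximum Mean Discrepancy from the quantum model is smaller than any inverse polynomial, at all Gaussian bandwidths at once. For fixed $k$, polylogarithmic depth is covered in quasi-polynomial time. The proof replaces independent noise by a $k$-wise independent erasure pattern that always breaks the lattice into bounded pieces. The constants are very large, so the conclusions are asymptotic.

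## 1. Introduction

Sampling is a task at which even very simple quantum devices are expected to outperform classical computers. Quantum circuit Born machines (QCBMs) aim to use this for generative modelling, by tuning a circuit until its measurement outcomes resemble a dataset [1, 2]. The hardness of sampling is robust. Constant-depth circuits on a three-dimensional lattice remain hard to sample to relative error under weak constant noise, unless the polynomial hierarchy collapses [3]. They also outperform constant-depth classical circuits unconditionally [4].

Training restricts which features of a distribution can be used. Rudolph et al. [5] showed that the Maximum Mean Discrepancy (MMD) [6] with a Gaussian kernel of bandwidth $\sigma\in\Theta(n)$ is effectively a low-body observable. Under a mild condition on the data, it then has no barren plateau for shallow circuits. They also observed that low-body losses miss high-order correlations, and recommended *full-body* losses that mix several bandwidths. Low-body losses of shallow circuits can be evaluated classically [7], so the hope for an advantage rests on the sampling stage [8]. This leaves a basic question. Is a quantum device needed to produce samples with the correlations that the loss rewards?

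The closest result is due to Crognaletti et al. [9]. For any distribution with estimable low-order moments, they give a polynomial-time classical sampler that reaches a fixed constant MMD at linear bandwidth. The exponent grows with the accuracy. They also prove that matching a selected list of low-order moments is NP-hard, and ask for efficiently preparable quantum models whose loss is hard to match classically. Other surrogates have been studied for commuting circuits [10] and through truncated correlator expansions [11].

Simulations of noisy circuits in total variation distance do not settle the question. They rely on restrictions such as strong noise [12], one dimension [13], depth above a noise-dependent threshold [14], or hypotheses on conditional correlations [15, 16]. Weakly noisy shallow circuits with arbitrary gates in two or more dimensions fall outside these results.

In this work we answer the question for that regime. Any readout noise suffices for a classical sampler to reproduce all marginals of any fixed order *exactly*. The conclusion therefore holds for every selection and weighting of fixed-order correlators. It also gives superpolynomially small MMD for full-body kernels. Our model class is narrower than that of Ref. [9], but within it the restrictions to constant accuracy and linear bandwidth disappear. Table 1 summarises the results.

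| Lattice circuit | Noise | What is matched | Classical time |
|---|---|---|---|
| Constant depth | Readout, any constant rate | All $k$-body marginals, exactly (Theorem 2) | $O(n)$ |
| Constant depth | Readout, any constant rate | MMD at all bandwidths, to $n^{-\omega(1)}$ (Corollary 1) | $n\,\mathrm{polylog}\,n$ |
| Polylogarithmic depth | Readout, rate $1/\mathrm{polylog}\,n$ | All $k$-body marginals, exactly (Theorem 2) | Quasi-polynomial |
| Any depth, unital gates | Constant depolarising noise after each layer | $k$-body marginals and MMD, to $n^{-c}$ (Corollary 2, using [14]) | Polynomial |
| Constant depth, 2D | None needed | Marginals on strips of width $O(\log n)$, exactly (Proposition 3) | Polynomial |

**Table 1. Summary of results.** The lattice dimension, the order $k$ and the exponent $c$ are arbitrary constants.

The idea is that a $k$-body marginal cannot tell independent noise from $k$-wise independent noise. A simulator may therefore correlate the errors to its own advantage. We show that errors of arbitrarily small density can be correlated so that they always form closed walls, while any $k$ of them remain independent.

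This step builds on Benjamini, Gurel-Gurevich and Peled [17, Theorem 19], who showed that $k$-wise independent percolation on $\mathbb Z^D$ can have no infinite cluster at any density. A sampler needs more than that statement provides. We construct walls of any prescribed thickness, with independence between boxes and a deterministic bound on cluster size that is polynomial in the thickness and the inverse noise rate.

## 2. Results

### 2.1 Framework

#### 2.1.1 Quantum circuit models

Let $\Lambda\subset\mathbb Z^D$ be a set of $n$ sites. Distances and diameters are measured in the $\ell_\infty$ norm. Each site holds one visible qubit and a bounded number of hidden qubits, and the initial state is a product over sites. Implied constants may depend on $D$ and on the number of qubits per site.

A *lattice QCBM of depth $d\ge1$* applies $d$ layers of gates. Each layer consists of arbitrary quantum channels on disjoint sets of sites of diameter at most one. Gate noise, resets and mid-circuit measurements with local feed-forward are thus allowed. Since $\Lambda$ is arbitrary, the definition covers every hardware graph of polynomial growth, for a suitable $D$ [18].

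Measuring the visible qubits gives a distribution $\mu_\theta$ on $\{0,1\}^\Lambda$, where $\theta$ denotes the circuit parameters. *Readout noise of rate $\eta$* independently replaces each bit by a fair coin with probability $\eta$. We write $q_\theta$ for the resulting model distribution.

Depolarising noise of strength $\eta$ before measurement has the same effect. Biased or site-dependent readout errors are also covered if all flip probabilities lie in $[\eta/2,1-\eta/2]$. Such a channel is a single-bit channel, which can be absorbed into the circuit, followed by readout noise of rate $\eta$.

Running times count arithmetic operations and draws from explicitly tabulated distributions. On a digital computer, polynomially many bits of precision make the additional error exponentially small.

#### 2.1.2 Loss functions

Following Ref. [5], an *implicit loss* is an average over samples,
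$$
\mathcal L_g(q)=\mathbb E_{x_1,\dots,x_s\sim q}\;g(x_1,\dots,x_s),\tag{1}
$$
where the samples are independent and any average over data is absorbed into $g$. An *explicit loss* is a sum of a function of the model and data probabilities, with no other dependence on the bitstrings. We call a loss *$k$-body* if it depends on $q$ only through its marginals on sets of at most $k$ bits. These bits need not be adjacent.

A kernel $K$ is *radial* if it is positive semidefinite, depends only on Hamming distance, and has $K(x,x)\le1$. Let $z_A(q)=\mathbb E_{x\sim q}(-1)^{\sum_{v\in A}x_v}$. The Fourier coefficients of a radial kernel are nonnegative, depend only on $|A|$, and sum to $K(x,x)$. Hence
$$
\mathrm{MMD}_K^2(p,q)=\sum_{l=0}^n w(l)\;\mathbb E_{|A|=l}\big(z_A(p)-z_A(q)\big)^2,\qquad w(l)\ge0,\quad\sum_l w(l)\le1,\tag{2}
$$
where $A$ is uniform among sets of size $l$. The Gaussian kernel $e^{-\|x-y\|_2^2/2\sigma}$ is radial for every $\sigma$. So are the full-body mixtures of Ref. [5].

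#### 2.1.3 Independent noise is not enough

An *$r$-path* is a sequence of sites with consecutive distances at most $r$. The *$r$-clusters* of a set are its connected components under $r$-paths. An *$L$-box* is a set $Lu+\{0,\dots,L-1\}^D$ with $u\in\mathbb Z^D$.

Call a site *erased* if its bit is replaced by a coin, and let $E$ be the erased set. Sets more than $2d$ apart have disjoint backward light cones. Given $E$, the output therefore has distribution
$$
\bigotimes_{C}(\mu_\theta)_C\;\otimes\;\mathrm{Unif}_{E\cap\Lambda},\tag{3}
$$
where $C$ runs over the $2d$-clusters of $\Lambda\setminus E$ and $(\mu_\theta)_C$ is the marginal on $C$.

If all clusters are small, this distribution is easy to sample. That is the usual percolation argument [12]. It fails for weak independent noise on a full lattice with $D\ge2$, because most sites then belong to one giant cluster.

### 2.2 Classical twins

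#### 2.2.1 Erasure patterns

We remove the giant cluster without changing the noise on any $k$ sites.

**Theorem 1 (Bounded clusters from $k$-wise independent erasures).** *For all $D,k\ge1$ there is a constant $C_0$ with the following property. For every integer $r\ge1$ and every $\eta\in(0,\frac12]$, there are an explicit integer $L$ with $r\le L\le(r/\eta)^{C_0}$ and a random set $E\subset\mathbb Z^D$ such that:*

1. *The restrictions of $E$ to different $L$-boxes are independent, and each can be sampled in time $2^{O(L^D)}$.*
2. *Any $k$ distinct sites belong to $E$ independently, each with probability $\eta$.*
3. *With probability one, every $r$-cluster of $\mathbb Z^D\setminus E$ has diameter at most $4L-4$.*

The proof, in Supplementary Note 1, divides the lattice into cells of two types. An *active* cell erases a random family of slabs. These families are designed so that neighbouring active cells always share a complete enclosing wall, although they choose independently. A *passive* cell cancels the low-order statistics of an active one.

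A single site carries no information about the type of its cell, so $2j+1$ sites can probe the types of at most $j$ cells. The types therefore only need to be $j$-wise independent. This is the original problem on a coarser lattice with half the order. At order zero, every cell can be active.

Doubling the order of independence by recursion also appears in Ref. [17, Lemma 22]. The multiplication of orders under composition is familiar from dual polynomials [19], and the repair of low-order moments by mixing from Ref. [20].

#### 2.2.2 Matching all low-body marginals

**Theorem 2 (Classical twin of a noisy lattice QCBM).** *For all $D,k\ge1$ there is a constant $C$ with the following property. For every $d\ge1$ and $\eta\in(0,1]$ there is an explicit integer $L\le(2d/\eta)^C$ such that every depth-$d$ lattice QCBM with readout noise $\eta$ has a twin distribution $q^{\rm cl}_\theta$ satisfying:*

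1. *The marginals of $q_\theta^{\rm cl}$ and $q_\theta$ are equal on every set with at most $k$ sites in each $L$-box. In particular, they are equal on every set of at most $k$ sites.*
2. *Given the circuit, $q_\theta^{\rm cl}$ can be sampled classically in time $n\,2^{O(L^D)}$. Each output bit is a function of the gates and of independent random seeds within distance $6L$.*
3. *The twin is obtained from $\mu_\theta$ by a stochastic map that does not depend on the gates.*

The proof is in Supplementary Note 2. For constant $d$, $\eta$ and $k$, the twin is a classical generator of constant range that runs in linear time. For polylogarithmic $d$ and $1/\eta$, it runs in quasi-polynomial time. In the terminology of Ref. [21], the two distributions are $k$-wise indistinguishable.

*Broader implications.* Every $k$-body loss has the same landscape for the twin as for the QCBM, for every dataset. Its gradients, barren plateaus, local minima and optimal value all coincide. This includes the selected-moment losses of Ref. [9], so constant-depth lattice circuits with constant readout noise cannot make such a loss hard to match at any fixed order. It also includes the expected value of any $k$-body optimisation objective, whether or not that objective respects the lattice geometry.

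### 2.3 Analysis of loss functions

Practical losses are rarely exactly $k$-body. We now show that the twin also matches the main families in use. Throughout, $L$ and $q_\theta^{\rm cl}$ are those of Theorem 2. The proofs are in Supplementary Notes 3 and 4.

#### 2.3.1 Implicit losses: Maximum Mean Discrepancy

**Theorem 3 (All bandwidths at once).** *Let $n\ge3$ and define $\varepsilon>0$ by*
$$
\varepsilon^2=L^{Dk}\Big(\frac{k\ln n}{\eta}\Big)^{k+1}n^{-k}.\tag{4}
$$
*For every radial kernel $K$ and every $\theta$,*
$$
\mathrm{MMD}_K(q_\theta,q_\theta^{\rm cl})\le\varepsilon .
$$
*For every target $p$, the losses $\mathrm{MMD}_K^2(p,q_\theta)$ and $\mathrm{MMD}_K^2(p,q^{\rm cl}_\theta)$ differ by at most $4\varepsilon$. Their derivatives with respect to the angle of any single Pauli rotation differ by at most $6\varepsilon$.*

The twin does not depend on the kernel. Mixing or annealing bandwidths therefore cannot increase the gap beyond this bound.

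**Corollary 1 (Superpolynomially small MMD).** *Fix $D$, $d$ and $\eta>0$. Every depth-$d$ lattice QCBM with readout noise $\eta$ has a classical sampler that runs in time $n\,\mathrm{polylog}\,n$ and whose MMD from $q_\theta$ is $n^{-\omega(1)}$, uniformly over circuits and radial kernels.*

When noise acts after every layer, deeper circuits are covered by a result of Nelson et al. [14, Theorem 2.3 and Proposition 2.2]. They consider $n$ qubits on a $D$-dimensional lattice, initialised in $|0^n\rangle$ and all measured. Each of the $d$ layers consists of nearest-neighbour two-qubit unital channels, followed by depolarising noise of strength $\eta\in(0,1)$ on every qubit. They show that for $d>d_{\rm crit}(D,\eta)$ the output can be sampled to total variation error $\epsilon$ in time polynomial in $n/\epsilon$, with an exponent depending only on $D$ and $\eta$. Our theorems cover the remaining depths.

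**Corollary 2 (Every depth).** *Fix $D$, $\eta\in(0,1)$, $k$ and $c>0$. Every circuit in the class just described, of any depth $d$, has a classical sampler running in time polynomial in $n$ and $d$ with the following guarantees. Its $k$-body marginals are within total variation distance $n^{-c}$ of those of $q_\theta$, and its MMD from $q_\theta$ is at most $n^{-c}$ for every radial kernel.*

#### 2.3.2 Other losses under the conventional measurement strategy

For a function of bits, let $\partial_v$ be the difference between its values at $x_v=1$ and $x_v=0$, and let $\partial_S=\prod_{v\in S}\partial_v$. For $g$ as in Eq. (1), let $\Delta_j(g)$ be the largest value of $|\partial_Sg|$ over all inputs and all sets $S$ of $j$ bits within one sample.

**Theorem 4 (Smooth implicit losses).** *Every implicit loss with $s$ model samples satisfies*
$$
\big|\mathcal L_g(q_\theta)-\mathcal L_g(q_\theta^{\rm cl})\big|\le 2sn\,L^{Dk}\,\Delta_{k+1}(g).
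$$

For example, take a discriminator $g(x)=\sum_j\alpha_j\tanh(W_j\cdot x+\beta_j)$ of any width. Suppose that $\sum_j|\alpha_j|\le n^b$ and that all entries of $W_j$ have magnitude at most $n^{-a}$, where $a>0$. Then $\Delta_{k+1}(g)=O(n^{b-a(k+1)})$ for fixed $k$. For constant $d$ and $\eta$, a large enough constant $k$ therefore fools all these discriminators to any prescribed inverse-polynomial error.

Explicit losses do not separate the two models either, by the mechanism identified in Ref. [5].

**Proposition 1 (Explicit losses).** *Estimate an explicit loss by inserting the empirical distributions of $M$ fixed training strings and $N$ model samples. There is a single value that this estimate takes with probability at least $1-N(N+M)e^{-\eta n/4}$, both under $q_\theta$ and under $q_\theta^{\rm cl}$.*

#### 2.3.3 Quantum strategies

A quantum strategy may measure the model state in other bases. Low-body observables still cannot certify entanglement beyond bounded clusters. For this version of the result, neither the noise nor the geometry can be dropped.

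**Proposition 2 (Reduced states).**

*(a) Let $\rho$ be the state of the visible qubits of a depth-$d$ lattice QCBM after depolarising noise of strength $\eta>0$. Then $\rho$ has the same $k$-body reduced states as a mixture of states, each of which is a tensor product over sets of diameter less than $4L$.*

*(b) No such mixture exists for the noiseless cluster state on a square grid when $k\ge5$. Nor does one exist for graph states on 3-regular expanders when $k\ge4$ and $\eta$ is a small enough constant. Both statements hold even if each factor may contain up to $n/2$ qubits.*

The local quantum fidelity of Ref. [5] applies the inverse circuit to a data state. It is not a low-body observable of the model state, and we make no claim about it.

### 2.4 Noiseless circuits in two dimensions

Ref. [5] distinguishes low-body losses from *local* ones, whose terms act on nearby bits. In two dimensions, local losses can be matched without noise. The short argument in Supplementary Note 5 combines the strip decomposition of Ref. [22] with the conditional filling used in Ref. [23].

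**Proposition 3 (Local marginals without noise).** *Let $D=2$ and $w\ge1$. For every depth-$d$ lattice QCBM there is a classical sampler, running in time $n^2\,2^{O(d(w+d))}$, whose marginal on every set contained in $w$ consecutive columns equals that of $\mu_\theta$.*

## 3. Discussion

Trainability and sampling hardness are often presented as two ingredients that together would give a generative quantum advantage. For constant-depth lattice circuits with constant readout noise, they do not give an asymptotic advantage in any loss of fixed order. A classical local model with the same parameters has the same landscape. For full-body Gaussian kernels, a near-linear-time classical model matches the landscape to better than any inverse polynomial.

This is consistent with the hardness results [3, 4], because the twin may be far from the QCBM in total variation distance. It is also consistent with the NP-hardness result of Ref. [9], whose input is a list of moments with no promise that a shallow lattice circuit produces them. An asymptotic advantage for the models studied here must appear in some other statistic, such as a specific parity of growing weight.

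The results have clear limits. The exponent $C$ grows rapidly with $k$ and $D$, so the sampler is not practical and we do not rule out advantages at finite size. Some growth is unavoidable for this method, since weak $k$-wise independent erasures leave clusters of diameter exponential in $k$ (Supplementary Note 1). We have not settled noiseless circuits with non-local low-body losses, marginals of order $\log n$, or sampling on architectures such as expanders. These remain possible settings for an advantage that a trainable loss can detect.

---

# Supplementary Information

## Supplementary Note 1 – Construction of the erasure pattern

Call a random set a *$(j,\eta,r,L)$-pattern* if it has the three properties of Theorem 1 with $j$ in place of $k$. The deterministic set $\mathbb Z^D$ is a $(0,\eta,r,1)$-pattern for all $\eta$ and $r$, since properties 2 and 3 are vacuous. The following lemma raises the order.

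**Lemma 1 (Doubling the order).** *Let $j\ge0$, $r\ge1$ and $\eta\in(0,\frac12]$. Set*
$$
\kappa=2j+1,\qquad m=\lceil D/\eta\rceil,\qquad \ell=r\,m^{3^D},\qquad \delta=\tfrac12\big(\eta/\ell^D\big)^{\kappa}.\tag{5}
$$
*If there is a $(j,\delta,3,L')$-pattern, then there is a $(2j+1,\eta,r,\ell L')$-pattern.*

*Proof.* Note that $m\ge2$, $\ell\ge8r$ and $\delta\le\frac12$. We call the $\ell$-boxes *cells* and index them by $u\in\mathbb Z^D$. Distances between cells are distances between their indices. Write $e_v\in\{0,1\}$ for the indicator that site $v$ is erased, and let $L=\ell L'$.

**(i) Active cells.** The *colour* of cell $u$ is $a(u)=u\bmod3\in\{0,1,2\}^D$. For $t\in\mathbb Z$, define
$$
b(t)=\lfloor t/r\rfloor \bmod m^{3^D}.
$$
This number has $3^D$ digits in base $m$. Label the digit positions by the colours, and write $b_a(t)$ for the digit in position $a$.

The *active distribution* $Q_u^1$ on subsets of cell $u$ is sampled in two steps.

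1. Choose $\tau_u\in\{0,\dots,m-1\}$ uniformly. Erase each site $v$ of the cell for which $b_{a(u)}(v_i)=\tau_u$ for some coordinate $i$. Let $\pi_v$ be the probability that this step erases $v$. A union bound gives $\pi_v\le D/m\le\eta$.
2. Independently erase each site $v$ with probability $(\eta-\pi_v)/(1-\pi_v)$.

Under $Q_u^1$, every site is erased with probability exactly $\eta$.

**(ii) Passive cells.** Let $Q$ be the distribution of independent rate-$\eta$ erasures on the cell. The functions
$$
\xi_S=\prod_{v\in S}\frac{e_v-\eta}{\sqrt{\eta(1-\eta)}}
$$
are orthonormal under $Q$. Since $\eta\le\frac12$, they satisfy $|\xi_S|\le\eta^{-|S|/2}$. For subsets $S$ of cell $u$, put
$$
\gamma_S=\mathbb E_{Q_u^1}\,\xi_S,\qquad h_u=\sum_{|S|\le\kappa}\gamma_S\,\xi_S .
$$
We have $\gamma_\emptyset=1$, and $\gamma_S=0$ whenever $|S|=1$. Moreover,
$$
|h_u|\le\sum_{i=0}^{\kappa}\big(\ell^D/\eta\big)^i\le2\big(\ell^D/\eta\big)^\kappa=1/\delta .
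$$
Thus $(1-\delta h_u)/(1-\delta)$ is nonnegative and has mean one under $Q$. The *passive distribution* $Q_u^0$ is the distribution with this density relative to $Q$. By orthonormality,
$$
\mathbb E_{Q_u^0}\,\xi_S=-\frac{\delta}{1-\delta}\,\gamma_S\qquad(1\le|S|\le\kappa).\tag{6}
$$

**(iii) The pattern.** Draw a $(j,\delta,3,L')$-pattern $F$, and let $f_u$ be the indicator of $u\in F$. Given $F$, sample the cells independently, using $Q_u^{f_u}$ in cell $u$. Let $E$ be the set of erased sites.

An $L$-box consists of the cells indexed by one $L'$-box. The restrictions of $E$ to different $L$-boxes are therefore independent. Each cell distribution can be tabulated in time $2^{O(\ell^D)}$. Over all levels of the recursion, one $L$-box involves at most $2L^D$ cells, each with at most $L^D$ sites. Its total cost is $2^{O(L^D)}$, with an implied constant independent of $j$. This proves property 1.

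**(iv) Independence.** By the definition of $\gamma_S$ and Eq. (6), each nonempty subset $S$ of cell $u$ with $|S|\le\kappa$ satisfies
$$
\mathbb E[\xi_S\mid F]=\gamma_S\,\frac{f_u-\delta}{1-\delta}.
$$
Let $A$ be a nonempty set of at most $2j+1$ sites. Let $U$ be the set of cells that meet $A$, and let $A_u$ be the part of $A$ in cell $u$. Conditional independence gives
$$
\mathbb E\,\xi_A=\Big(\prod_{u\in U}\gamma_{A_u}\Big)\;\mathbb E\prod_{u\in U}\frac{f_u-\delta}{1-\delta}.\tag{7}
$$
If some $A_u$ is a singleton, the first factor vanishes. Otherwise $1\le|U|\le j$. The variables $(f_u)_{u\in U}$ are then independent with mean $\delta$, so the second factor vanishes.

Thus $\mathbb E\,\xi_A=0$ for all such $A$. The functions $\xi_S$ with $S\subseteq A$ span all functions of $(e_v)_{v\in A}$, and they have the same expectations as under independent erasures. This proves property 2.

**(v) Neighbouring active cells form a wall.** Let $N(u)$ be the union of the $3^D$ cells within distance one of $u$. Call $u$ *sealed* if all these cells are active. We claim that an $r$-path that avoids $E$ and starts in a sealed cell $u$ stays in $N(u)$.

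Each colour occurs exactly once among the cells $u'$ of $N(u)$. Hence there is a number $\omega\in\{0,\dots,m^{3^D}-1\}$ whose digit in position $a(u')$ equals $\tau_{u'}$ for every such $u'$. If $v\in N(u)$ and $b(v_i)=\omega$ for some $i$, then $v$ is erased by the cell that contains it.

For each coordinate $i$, the function $b$ equals $\omega$ on both intervals
$$
I_i^\pm=\ell(u_i\pm1)+\{r\omega,\dots,r\omega+r-1\}.
$$
Let $R$ be the set of sites whose $i$-th coordinate lies strictly between $I_i^-$ and $I_i^+$ for every $i$. Then $R$ contains cell $u$ and is contained in $N(u)$.

A site outside $R$ but within distance $r$ of it lies in $N(u)$, and has some coordinate $v_i\in I_i^-\cup I_i^+$. It is therefore erased. So the path cannot leave $R$, which proves the claim.

**(vi) Cluster diameters.** Let $C$ be an $r$-cluster of $\mathbb Z^D\setminus E$. If $C$ meets a sealed cell, its diameter is less than $3\ell\le4L-4$.

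Otherwise, for each $v\in C$ choose a passive cell $\phi(v)$ within distance one of the cell containing $v$. Two sites at distance at most $r\le\ell$ lie in cells at distance at most one, so their images under $\phi$ are at distance at most three. Hence $\phi(C)$ lies in a single 3-cluster of $\mathbb Z^D\setminus F$, which has diameter at most $4L'-4$.

Any two cells that meet $C$ are therefore at distance at most $4L'-2$. It follows that
$$
\operatorname{diam}C\le\ell(4L'-2)+\ell-1=4L-\ell-1\le4L-4 .
$$
This proves property 3. ∎

*Proof of Theorem 1.* We induct along the orders $j=0,1,3,7,\dots$. The inductive statement is that for all $r\ge1$ and $\eta\le\frac12$ there is a $(j,\eta,r,L)$-pattern with $L\le(r/\eta)^{C_j}$, where $C_j$ depends only on $D$ and $j$. It holds for $j=0$ with $L=1$.

Let $\lambda=r/\eta\ge2$. By Eq. (5), $\ell\le\lambda^{c_1}$ and $3/\delta\le\lambda^{c_2}$, where $c_1$ and $c_2$ depend only on $D$ and $j$. Apply the inductive statement with parameters $(\delta,3)$, and then Lemma 1. This gives a pattern of order $2j+1$ with
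$$
r\le\ell\le L\le\ell\,(3/\delta)^{C_j}\le\lambda^{c_1+c_2C_j}.
$$
Stop at the first order that is at least $k$. ∎

*Remark (a limit of the method).* Let $D\ge2$, and consider any $k$-wise independent erasures of rate $\eta$. Take a planar $M\times M$ square with $M\ge k$. If no unerased path crosses it horizontally, then an erased 1-path crosses it vertically, so the square contains an erased 1-path of $k$ distinct sites. By a union bound, this has probability at most $M^2(8\eta)^k$. Whenever this bound is below one, a cluster of diameter at least $M-1$ occurs with positive probability. The exponent $C_0$ must therefore grow at least linearly in $k$.

## Supplementary Note 2 – Construction of the classical twin

*Proof of Theorem 2.* Apply Theorem 1 with $r=2d$ and rate $\eta/2$. This gives a pattern $E'$ and an integer $L$ with
$$
2d\le L\le(4d/\eta)^{C_0}\le(2d/\eta)^{2C_0}.
$$
Independently, let $E''$ consist of fully independent erasures of rate $\eta''=\eta/(2-\eta)$, and set $E=E'\cup E''$. We have $(1-\eta/2)(1-\eta'')=1-\eta$ and $\eta''\ge\eta/2$. So $E$ is independent across $L$-boxes, and any $k$ sites belong to it independently with probability $\eta$.

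Define $q_\theta^{\rm cl}$ by drawing $y\sim\mu_\theta$ independently of $E$ and replacing the bits in $E$ by independent fair coins. This gives property 3. The model $q_\theta$ has the same description, with fully independent erasures in place of $E$.

**Marginals.** The marginal on $A$ depends on the erasures only through the distribution of $E\cap A$. If $A$ has at most $k$ sites in each $L$-box, all its sites are erased independently with probability $\eta$. This gives property 1.

**Sampling.** The classical sampler does not draw $y$. It proceeds as follows.

1. Sample $E$ on the at most $n$ boxes of side $L$ that meet $\Lambda$.
2. Find the $2d$-clusters of $\Lambda\setminus E$.
3. For each cluster $C$, compute $(\mu_\theta)_C$ and draw from it independently.
4. Fill the erased sites with fair coins.

The backward light cone of a set lies within distance $d$ of it. Distinct clusters are more than $2d$ apart, so their light cones are disjoint. Since the initial state is a product, their joint reduced state before readout noise is a product. This proves Eq. (3) and shows that the output has distribution exactly $q_\theta^{\rm cl}$.

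Each cluster lies in a $2d$-cluster of $\mathbb Z^D\setminus E'$ and so has diameter at most $4L-4$. Its light cone fits in a cube of side $5L$, and $d\le L$. Direct density-matrix simulation therefore computes its marginal in time $2^{O(L^D)}$. There are at most $n$ clusters.

**Locality.** Attach the seed for each $L$-box to a corner of that box, and the seed for each cluster to its lexicographically first site. The cluster of $v$ is determined by $E$ within distance $5L$ of $v$. That part of $E$ is determined by seeds within distance $6L$. All gates used for the cluster lie within distance $5L$. This gives property 2. ∎

## Supplementary Note 3 – Analysis of the MMD loss

*Proof of Theorem 3.* A parity has conditional mean zero as soon as one of its bits is erased. Therefore
$$
z_A(q_\theta)=(1-\eta)^{|A|}z_A(\mu_\theta),\qquad z_A(q_\theta^{\rm cl})=\Pr[E\cap A=\emptyset]\;z_A(\mu_\theta).
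$$
Because $E\supseteq E''$, both prefactors lie in $[0,(1-\eta/2)^{|A|}]$. Hence
$$
\big(z_A(q_\theta)-z_A(q_\theta^{\rm cl})\big)^2\le e^{-\eta|A|}.\tag{8}
$$
Set $l_0=(k\ln n)/\eta\ge1$. We bound each average in Eq. (2).

For $l>l_0$, Eq. (8) bounds the average by $n^{-k}\le\varepsilon^2$.

For $l\le l_0$, Theorem 2 shows that the difference vanishes unless $A$ contains $k+1$ sites of one $L$-box. There are at most $nL^{Dk}$ such $(k+1)$-subsets of $\Lambda$. Each is contained in a uniform $l$-set with probability at most $(l/n)^{k+1}$. The squared difference is always at most one, so the average is at most
$$
nL^{Dk}(l_0/n)^{k+1}=\varepsilon^2 .
$$
The weights in Eq. (2) sum to at most one, which gives the first claim.

Let $\Psi(q)$ be the kernel mean embedding of $q$. Then $\|\Psi(q)\|\le1$ and $\mathrm{MMD}_K(p,q)=\|\Psi(p)-\Psi(q)\|$. The two distances to $p$ are at most $2$ and differ by at most $\varepsilon$. Their squares therefore differ by at most $4\varepsilon$.

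Suppose $\theta_i$ enters through one gate $e^{-i\theta_iP/2}$, where $P$ is a Pauli operator. Let $\theta^\pm$ be $\theta$ with $\theta_i$ shifted by $\pm\pi/2$. The parameter-shift rule gives $\partial\mu_\theta/\partial\theta_i=(\mu_{\theta^+}-\mu_{\theta^-})/2$. Both $q_\theta$ and $q_\theta^{\rm cl}$ are fixed linear images of $\mu_\theta$, so both obey the same rule. Thus
$$
\frac{\partial}{\partial\theta_i}\mathrm{MMD}_K^2(p,q_\theta)=\big\langle\Psi(q_{\theta^+})-\Psi(q_{\theta^-}),\,\Psi(q_\theta)-\Psi(p)\big\rangle ,
$$
and likewise for the twin. Each argument has norm at most $2$. Passing to the twin changes the first argument by at most $2\varepsilon$ and the second by at most $\varepsilon$. The derivative changes by at most $6\varepsilon$. ∎

*Proof of Corollary 1.* Write $L(k)$ for the integer in Theorem 2. For large $n$, choose the largest $k\le\ln\ln n$ with $L(k)^D\le\ln\ln n$. Since $L(k)$ does not depend on $n$, this choice tends to infinity. The running time is $n\,2^{O(\ln\ln n)}$. Eq. (4) gives $\varepsilon^2\le n^{-k/2}$ for all large $n$. ∎

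*Proof of Corollary 2.* If $d>d_{\rm crit}$, use the sampler of Ref. [14] with total variation error $n^{-c}/2$. Taking marginals does not increase this error. The MMD of a radial kernel is at most twice the total variation distance.

If $d\le d_{\rm crit}$, absorb all noise except the last layer into the gates. The last layer is readout noise of rate $\eta$. Apply Theorems 2 and 3 with order $\max(k,\lfloor2c\rfloor+1)$. Then $L$ is a constant, the $k$-body marginals are exact, and $\varepsilon\le n^{-c}$ once $n$ exceeds a constant. Smaller systems can be simulated directly. ∎

## Supplementary Note 4 – Analysis of other losses and quantum strategies

*Proof of Theorem 4.* We first record a discrete Taylor bound. Let $G$ be a function on the subsets of an ordered set of size $V$. Möbius inversion gives $G(T)=\sum_{S\subseteq T}\partial_SG(\emptyset)$. Group the terms of size greater than $k$ by their first $k+1$ elements, and apply the same identity to each group. This gives
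$$
G(T)=\sum_{\substack{S\subseteq T\\|S|\le k}}\partial_SG(\emptyset)\;+\sum_{\substack{S\subseteq T\\|S|=k+1}}\partial_SG\big(\{v\in T:v>\max S\}\big).\tag{9}
$$
The first sum is a polynomial of degree at most $k$ in the indicators of $T$. The second has magnitude at most $\binom V{k+1}\Delta_{k+1}(G)$.

Now pass from $q_\theta$ to $q_\theta^{\rm cl}$ by changing the erasure distribution in one $L$-box of one sample at a time. Consider a step in which the box has $V$ sites of $\Lambda$. Condition on all strings drawn from $\mu_\theta$, all replacement coins, and all other erasures. By independence across boxes, this does not affect the erasures being changed.

The value of $g$ is then a function $G$ of the erased subset of this box. Toggling one erasure either flips the corresponding output bit or has no effect. Hence $\Delta_{k+1}(G)\le\Delta_{k+1}(g)$.

Both erasure distributions are $k$-wise independent with rate $\eta$, so they give the same expectation to the first sum in Eq. (9). The step therefore changes the loss by at most
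$$
2\binom V{k+1}\Delta_{k+1}(g)\le2VL^{Dk}\Delta_{k+1}(g).
$$
Summing over boxes and over the $s$ samples proves the theorem. ∎

*Proof of Proposition 1.* Condition on $y\sim\mu_\theta$ and, for the twin, also on $E'$. The output bits are then independent, and each takes any prescribed value with probability at most $1-\eta/4$. Every string therefore has probability at most $e^{-\eta n/4}$ under either model.

By a union bound, the $N$ samples are distinct and avoid the training set with the stated probability. An explicit loss is unchanged when the bitstrings are relabelled. On this event, the estimate thus depends only on $N$ and the training distribution. ∎

*Proof of Proposition 2.* (a) Let $\rho^0$ be the state before depolarising noise. Replacing the qubits of a set $E$ by maximally mixed qubits gives
$$
\bigotimes_C\rho^0_C\otimes(\mathbb 1/2)^{\otimes(E\cap\Lambda)},
$$
where $C$ runs over the $2d$-clusters of $\Lambda\setminus E$. Averaging over independent erasures gives $\rho$. Averaging over the pattern of Supplementary Note 2 gives a mixture of the required form. The reduced state on $A$ depends only on the distribution of $E\cap A$, so the two agree whenever $|A|\le k$.

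(b) We use the stabiliser witness of Ref. [24]. For a graph state, let $\Gamma_v=X_v\prod_{v'\sim v}Z_{v'}$. Suppose a state is a product across a cut that separates adjacent vertices $v$ and $v'$. Across this cut, write $\Gamma_v=P\otimes R$ and $\Gamma_{v'}=P'\otimes R'$.

The Pauli operators $P$ and $P'$ anticommute, as do $R$ and $R'$. Thus $\langle P\rangle^2+\langle P'\rangle^2\le1$ and $\langle R\rangle^2+\langle R'\rangle^2\le1$. By Cauchy–Schwarz,
$$
\langle\Gamma_v\rangle+\langle\Gamma_{v'}\rangle\le1.\tag{10}
$$

On a square grid, every nontrivial partition cuts an edge. Any mixture of the stated form therefore has $\sum_v\langle\Gamma_v\rangle\le n-1$. The cluster state gives $n$, and each $\Gamma_v$ acts on at most five qubits.

Now take a 3-regular graph in which every set $S$ with $|S|\le n/2$ has at least $h|S|$ outgoing edges. A partition into sets of size at most $n/2$ cuts at least $hn/2$ of the $3n/2$ edges. Average $(\langle\Gamma_v\rangle+\langle\Gamma_{v'}\rangle)/2$ over all edges and use Eq. (10) on the cut ones. This gives
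$$
\frac1n\sum_v\langle\Gamma_v\rangle\le1-\frac h6,
$$
and the bound extends to mixtures by linearity. The noisy graph state has $\langle\Gamma_v\rangle=(1-\eta)^4$, which exceeds this bound when $\eta<h/24$. ∎

## Supplementary Note 5 – Noiseless circuits in two dimensions

*Proof of Proposition 3.* Divide the columns of $\mathbb Z^2$ into alternating strips $\dots,T_j,G_j,T_{j+1},\dots$, where each $T_j$ has width $w$ and each $G_j$ has width $2d$. All strips are intersected with $\Lambda$. Distinct strips $T_j$ are more than $2d$ apart, so they are mutually independent under $\mu_\theta$.

First draw each $x_{T_j}$ independently from its marginal. This reproduces their joint distribution exactly. Then draw each $x_{G_j}$ from
$$
\mu_\theta\big(x_{G_j}\mid x_{T_j},x_{T_{j+1}}\big).
$$
The conditioning event has positive probability, by independence of the two strips. The output has the correct marginal on every band $T_j\cup G_j\cup T_{j+1}$. A window of $w$ consecutive columns meets at most one of the $G_j$, so it lies in such a band.

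Both steps can be carried out bit by bit, using ratios of probabilities of partial assignments within one band. Each such probability is a tensor network on the light cone of the band. This network spans at most $2w+4d$ columns and $O(d)$ layers. A horizontal cut crosses $O(d(w+d))$ wires of bounded dimension, so contraction row by row takes time $n\,2^{O(d(w+d))}$. The sampler needs $O(n)$ such probabilities. ∎
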